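# A Short Proof of the Higher Order Survival Theorem for Gossip Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract** Gossip averaging can hide a user's input behind a few rounds of noise, but an attacker may try to rebuild an exchange from those that surround it. Bouchra Pilet, Frey and Taïani use the extinction theorem for Galton–Watson processes to bound the success probability of this recursive attack, in a model where each partner it examines is corrupted independently with probability $\tau<1/2$. We prove the same bound, which equals $(\tau/(1-\tau))^2$, for the same attack and model. A successful attack examines exactly two more corrupted peers than honest ones, and a classical swap of $\tau$ and $1-\tau$ then gives the bound in one line. The argument extends to finite networks with uniformly placed corrupted peers, for attacks that meet no peer twice.

## 1 Introduction

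Gossip protocols let a large network compute an average without handing its data to a server [9]. They do, however, show each participant's value to strangers, and several authors have proposed to mask this value with noise that cancels out later [3,5]. In the protocol of Bouchra Pilet, Frey and Taïani [3], a peer begins by sending only random numbers and afterwards corrects the error it has introduced.

An attacker who takes no part in an exchange may still deduce its content from neighboring exchanges, and may deduce those in the same way. The main privacy guarantee of [3], the *Higher Order Survival Theorem*, concerns this recursive attack. It states that, when partners are corrupted independently with probability $\tau<1/2$, the attack fails with a probability bounded away from zero, even if the attacker watches every link. The original proof classifies a branching process by its mean, applies the extinction theorem, solves a quadratic equation and selects one of its roots.

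In this paper, we replace these steps with a count. Every successful attack examines two more corrupted peers than honest ones. The attack is therefore exactly $(\tau/(1-\tau))^2$ times as likely to succeed at corruption rate $\tau$ as at rate $1-\tau$, and the latter probability is at most 1. This is the whole proof. Swapping the two rates is a classical device for random walks [8,10]. Our contribution is to show that the theorem needs nothing else.

We also apply the swap to finite networks, for uniformly placed corrupted peers and attacks that meet no peer twice. For completeness, we give short proofs of the two other theorems of [3], by standard methods and in the models used there.

## 2 System Model and Problem

**System model.** We use the setting of [3]. Each peer holds a value $val$ and an accumulator $err$, initially zero. In an *exchange*, two peers atomically send each other their values and both adopt the average. During its noise phase, a peer precedes each exchange with a *replacement*: it draws a random $y$, adds $val-y$ to $err$, and sets $val$ to $y$. It ends this phase with a *correction*, which moves the content of $err$ into $val$.

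Corrupted peers follow the protocol and report what they see to the attacker. We call the other peers *honest*. Messages are encrypted, so watching a link only reveals who communicates and when. A *universal* attacker watches all links.

**The survival problem.** A target $p$ performs an exchange $e$ with an honest peer $q$, and a universal attacker tries to recover its content indirectly. For a corruption rate $\tau<1/2$, Theorem 2 of [3] states that the attack fails with probability at least

$$1-\frac{1-2\tau(1-\tau)-\sqrt{1-4\tau(1-\tau)}}{2(1-\tau)^2}.$$

The square root equals $1-2\tau$, so the numerator equals $2\tau^2$. The bound is thus $1-\rho^2$, where

$$\rho=\frac{\tau}{1-\tau}.$$

## 3 The Higher Order Attack

### 3.1 The Algorithm

Suppose that $q$ has finished its noise phase, and that it holds $x$ before $e$ and $x'$ after $e$. It then sent $x$ and received $2x'-x$. Moreover, $x$ is the average computed in its previous exchange, and $x'$ is what it sends in its next one. The contents of these two exchanges therefore reveal that of $e$. The attacker reads each of them directly if the partner of $q$ is corrupted. Otherwise, it repeats the attack through that partner.

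Algorithm 1 describes this attack with a list of pending exchanges. The call `around(e, q)` returns two entries $(f,r)$, where $f$ is the exchange of $q$ just before or just after $e$, and $r$ is the partner of $q$ in $f$. As in [3], we let the attacker use an unlimited past and future. We also grant that the peers it relies on have finished their noise phases. A missing exchange or an unfinished noise phase could only make the attack fail.

```
1  Function attack(e, q):
2      pending ← around(e, q)
3      while pending is not empty do
4          remove the oldest entry (f, r) from pending
5          if r is honest then append around(f, r) to pending
6      return success
```

Algorithm 1: Higher Order Indirect Attack

The *record* of a run lists the partners examined at line 4, with a letter C for a corrupted one and H for an honest one. For example, the record HCCC takes the length of the list through $2,3,2,1,0$. Here the previous partner of $q$ is honest, the next one is corrupted, and two more corrupted peers reveal the missing exchange.

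### 3.2 Peer-Sampling Assumption

The analysis in [3] considers uniform sampling from an infinite population and excludes short repetitions among partners. It uses these hypotheses only to model the attack as a Galton–Watson process. We take the same model as our assumption.

**Assumption 1** *Each partner examined at line 4 is corrupted with probability $\tau$, independently of the partners examined before it.*

Under this assumption, each exchange with an honest partner, starting with $e$, gives rise to 0, 1 or 2 further such exchanges, with probabilities $\tau^2$, $2\tau(1-\tau)$ and $(1-\tau)^2$. This is the process of [3], and it becomes extinct exactly when Algorithm 1 succeeds. We therefore bound the same event under the same distribution.

## 4 Evaluation

We number the three theorems as in [3]. Their proofs are independent of one another, and Theorem 2 is the main one.

### 4.1 Averaging Correctness

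**Theorem 1 (Correctness Theorem)** *Suppose that $N$ peers perform finitely many replacements, all of which are later corrected, and that the pairs of peers that exchange infinitely often form a connected graph. Then every value converges to the average of the initial values.*

*Proof.* Exchanges, replacements and corrections all preserve $\sum_i(val_i+err_i)$. After the last correction, the values thus have their original average.

From then on, an exchange of values $a$ and $b$ lowers $\sum_i val_i^2$ by $(a-b)^2/2$. For any $\varepsilon>0$, there is therefore a time after which all exchanges satisfy $|a-b|<\varepsilon$. After this time, the sorted values have no gap of size $\varepsilon$ or more. Such a gap would persist until the first exchange across it, which occurs by connectivity and would have $|a-b|\geqslant\varepsilon$. All values thus stay within $N\varepsilon$ of their average. □

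The connectivity condition holds almost surely under uniform peer sampling.

### 4.2 Attack Resilience

**Universal Attackers** We now prove the main result.

**Theorem 2 (Higher Order Survival Theorem)** *Under Assumption 1, with $0\leqslant\tau<1/2$, the higher order attack of Algorithm 1 fails with probability at least $1-\rho^2$.*

*Proof.* Let $S(\tau)$ be the probability of success, for any rate $\tau\in[0,1]$. The list starts with two entries, gains one at each H and loses one at each C. A successful record with $k$ letters H therefore has $k+2$ letters C, and occurs with probability $\tau^{k+2}(1-\tau)^k$. The number $a_k$ of such records does not depend on $\tau$. Hence, for $\tau<1/2$,

$$S(\tau)=\sum_{k\geqslant0}a_k\,\tau^{k+2}(1-\tau)^k=\rho^2\sum_{k\geqslant0}a_k\,(1-\tau)^{k+2}\tau^k=\rho^2\,S(1-\tau)\leqslant\rho^2,$$

because $S(1-\tau)$ is a probability. □

The bound is exact. At rate $1-\tau>1/2$, the law of large numbers implies that the list empties almost surely, so $S(1-\tau)=1$.

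Both here and in [3], the bound concerns this particular attack, and it does not extend to every deduction an attacker could make. For instance, if the previous partner $m$ of $q$ is honest, then $m$ also holds $x$ and sends it in its own next exchange. An attacker who uses this shortcut obtains $x$ and $x'$ with probability at least $(\tau+(1-\tau)\tau)\,\tau$. For $\tau=0.1$, this is $0.019$, whereas $\rho^2=1/81$.

**Finite Networks** When a fixed number of peers is corrupted, the letters of the record are no longer independent. The swap still works, and becomes an injection.

**Property 1 (Finite Survival Property)** *Fix any schedule of exchanges among $N$ peers, and an exchange $e$ between $p$ and $q$. Corrupt a uniformly random set of $c=\tau N$ of the other peers, where $2\leqslant c<N/2$. The probability that Algorithm 1 succeeds while examining only distinct peers other than $p$ and $q$ is at most*

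$$\frac{c(c-1)}{(N-c)(N-c-1)}\leqslant\rho^2 .$$

*Proof.* Let $K$ be a set of corrupted peers for which this event occurs, and let $X$ be the set of examined peers. As above, $X$ contains two more corrupted peers than honest ones. Swapping the status of every peer in $X$ thus gives a set $K'=K\,\triangle\,X$ of $c-2$ peers other than $p$ and $q$.

The set $K'$ determines $K$. Indeed, run Algorithm 1 and treat $r$ as honest exactly when $r\in K'$. This reproduces the original run step by step, which yields $X$ and then $K=K'\,\triangle\,X$. The probability is therefore at most

$$\binom{N-2}{c-2}\Big/\binom{N-2}{c}=\frac{c}{N-c}\cdot\frac{c-1}{N-c-1}.$$

The first factor is $\rho$, and the second is at most $\rho$ because $c\leqslant N-c$. □

**Partial Eavesdroppers** For an attacker who watches only a fraction $\theta$ of the links, the analysis in [3] follows a single chain of required exchanges, starting with that of the target. The attacker wins at a corrupted partner, loses at an honest partner on an unwatched link, and otherwise moves to the next exchange. Requiring one new exchange per step instead of two can only help the attacker.

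**Theorem 3 (Higher Order Escape Theorem)** *Let $0<\tau,\theta<1$. Suppose that, independently at each step of the chain, the partner is corrupted with probability $\tau$ and, if it is honest, the link is watched with probability $\theta$. Then the attack fails with probability at least $1-\frac{\tau}{1-\theta(1-\tau)}$.*

*Proof.* Let $g$ be the probability that the attacker wins along the chain. Conditioning on the first step gives $g=\tau+\theta(1-\tau)g$, so $g=\frac{\tau}{1-\theta(1-\tau)}$. □

## 5 Related work

The protocol, the attack and the three theorems come from [3]. We know of no other published proof of the survival theorem. Its probabilistic content is, however, a classical extinction formula, so we also compare our proof with the standard proofs of that formula.

The proof in [3] invokes the theorem that the extinction probability is the least nonnegative fixed point of the offspring generating function [1]. The usual way to make this self-contained is to truncate the attack. If $u_n$ is the probability that a pending entry is resolved within depth $n$, then $u_0=0$, and the independence of subtrees gives $u_{n+1}=\tau+(1-\tau)u_n^2$. One finds the fixed point $\rho$, proves $u_n\leqslant\rho$ by induction, lets $n$ tend to infinity, and squares the result. Our proof needs no truncation, recurrence, induction or fixed point, and the constant appears as a ratio of two monomials.

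A second route encodes the tree as a random walk [6], as our list does, and then appeals to the gambler's ruin formula. This formula is commonly obtained from a difference equation or a martingale [8], or by counting lattice paths and summing the resulting series [2]. We neither compute the numbers $a_k$ nor sum a series.

The closest earlier argument we know is Lemma 2.2.3 of the lecture notes [10]. It states that two walks started at 1 with opposite biases have ruin probabilities in the ratio of their step probabilities. Our identity $S(\tau)=\rho^2S(1-\tau)$ is the version for walks started at 2, and it is also an instance of the duality between supercritical and subcritical branching processes [1]. We claim no new probabilistic principle. The simplification lies in reading this identity directly from the attack and combining it with the trivial bound $S\leqslant1$. Likewise, the injection in Property 1 is the reflection argument for the ballot problem [8, Chapter III], applied to sets of corrupted peers.

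Other authors have studied attackers who solve the full linear system formed by their observations. The work in [7] does so for synchronous gossip averaging, and [4] considers repeated private summations. Theorem 2 does not cover such attackers.

## 6 Conclusion

We proved the Higher Order Survival Theorem, with its original constant and in its original model, by counting the peers that a successful attack examines and swapping two probabilities. The same count gives a bound in finite networks, for uniformly placed corrupted peers and attacks that meet no peer twice. A natural next step is to find an equally direct analysis for attackers who exploit every linear relation between exchanges.
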